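# Short Proofs of Convergence and Slow Mixing for a Gradient-based Discrete Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2023) proved that their $p$-NCG sampler, run without Metropolis–Hastings correction on a log-quadratic target, is reversible and becomes unbiased as the step size vanishes. They also showed that its mixing time grows exponentially in this limit. We give a self-contained proof of each result in a few lines. The convergence theorem is read off from one symmetric distribution on pairs of states, a construction borrowed from probabilistic cellular automata. The mixing bound follows from the triangle inequality. It needs neither eigenvalues nor reversibility, holds for every differentiable energy, and avoids a sign error in the original argument.

## 1. Introduction

Gradient-based samplers for discrete distributions imitate a Langevin step while staying on a finite set of states (Zhang et al., 2022; Rhodes and Gutmann, 2022). To generate text from energy-based models, Du et al. (2023) introduced one such sampler, $p$-NCG, which penalizes long moves in the $\ell_p$ norm. Their main theorem (Theorem 5.2 there) says that, on a log-quadratic target, the uncorrected chain is reversible and its stationary distribution tends to the target as the step size shrinks. A companion result (Theorem 5.3 there) says that the price is exponentially slow mixing.

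The existing proofs are indirect. The first rewrites the proposal by a second-order Taylor expansion, solves the detailed balance equations for an unknown distribution, and then takes limits of state-dependent normalizers. The second builds on the first, and adds the Rayleigh–Ritz inequality, Geršgorin's theorem, and the spectral lower bound on mixing times. How much of this do the statements need?

In this work, we remove all of these steps. For convergence, we recognize the proposal as the conditional of a symmetric distribution on pairs whose diagonal is proportional to the target. For Ising spins, this distribution appears in Dai Pra et al. (2012). Our observation is that the same construction gives the gradient proposal on any finite subset of $\mathbb R^d$ and for any $p$. For mixing, we use only that a chain which rarely moves cannot bring two distributions together quickly. Neither proof invokes a result from the papers above, which we discuss in App. A.

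## 2. The $p$-NCG Proposal

Let $\mathcal X\subset\mathbb R^d$ be finite and nonempty, and let $U:\mathbb R^d\to\mathbb R$ be a differentiable *energy*. The *target* is $\pi(x)\propto e^{-U(x)}$ on $\mathcal X$. Fix $p>0$ and write $\|z\|_p^p=\sum_i|z_i|^p$. For a step size $\alpha>0$, the $p$-NCG proposal is

$$
q_\alpha(y\mid x)=\frac{w_\alpha(x,y)}{\sum_{z\in\mathcal X}w_\alpha(x,z)},
\qquad
w_\alpha(x,y)=\exp\Big(-\tfrac12\nabla U(x)^\top(y-x)-\tfrac1{2\alpha}\|y-x\|_p^p\Big).
\tag{1}
$$

We study the *unadjusted* chain, whose transition kernel is $q_\alpha$ itself.

## 3. Background: Markov Chains

**Reversibility.** A kernel $q$ is *reversible* with respect to a distribution $\nu$ if it satisfies detailed balance:

$$
\nu(x)\,q(y\mid x)=\nu(y)\,q(x\mid y)\qquad\text{for all }x,y\in\mathcal X.
\tag{2}
$$

**Mixing Time.** Since $q_\alpha>0$, the chain converges to a unique stationary distribution. Let $P_x^t$ be its law after $t$ steps from $x$, and let $d_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The *mixing time* $t_{\rm mix}(\varepsilon)$ is the least integer $t\ge0$ at which every $P_x^t$ is within $\varepsilon$ of the stationary distribution in $d_{\rm TV}$.

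## 4. Properties of Unadjusted $p$-NCG

**Convergence Analysis.** The main theorem concerns the following targets, which include Ising models.

**Definition 4.1.** The target is *log-quadratic* if, up to an additive constant, $U(x)=-x^\top Ax-b^\top x$ for some $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$.

Replacing $A$ by $\frac12(A+A^\top)$ leaves $U$ unchanged, so we take $A$ symmetric.

**Theorem 4.2** (Du et al., 2023, Theorem 5.2). *Suppose that $\pi$ is log-quadratic. For every $\alpha>0$, the kernel $q_\alpha$ is reversible with respect to exactly one distribution $\pi_\alpha$, and $\pi_\alpha\to\pi$ weakly as $\alpha\to0$.*

*Proof Idea.* Split the exponent of the target evenly between two copies of the state, and tie the copies together with the penalty:

$$
\mu_\alpha(x,y)\;\propto\;\exp\Big(x^\top Ay+\tfrac12b^\top(x+y)-\tfrac1{2\alpha}\|y-x\|_p^p\Big),
\qquad (x,y)\in\mathcal X^2 .
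\tag{3}
$$

This distribution is symmetric, its conditional is $q_\alpha$, and it concentrates on the diagonal, where it is proportional to $\pi$. The complete proof is in App. B. ∎

**Mixing-time Analysis.** Concentration on the diagonal means that the chain rarely moves. This has nothing to do with quadratic energies, so we state the companion result in general. For $|\mathcal X|\ge2$, define two positive constants that do not depend on $\alpha$:

$$
D=\min_{x\ne y}\|y-x\|_p^p,
\qquad
M=\max_{x}\sum_{y\ne x}\exp\Big(-\tfrac12\nabla U(x)^\top(y-x)\Big),
\tag{4}
$$

where $x$ and $y$ range over $\mathcal X$.

**Theorem 4.3.** *Let $U$ be any differentiable energy and let $|\mathcal X|\ge2$. For all $\alpha>0$ and $0<\varepsilon\le\frac12$, the mixing time of $q_\alpha$ satisfies*

$$
t_{\rm mix}(\varepsilon)\;\ge\;\Big(\frac1{2M}\exp\Big(\frac D{2\alpha}\Big)-1\Big)\log\frac1{2\varepsilon}.
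\tag{5}
$$

*Proof Idea.* The chain leaves its current state with probability at most $\delta=Me^{-D/(2\alpha)}$. One step therefore preserves at least a fraction $1-2\delta$ of the distance between any two distributions. The complete proof is in App. C. ∎

Theorem 5.3 of Du et al. (2023) asserts, for log-quadratic targets, a bound of this form with first factor $\frac{c_1}{Z}e^{c_2/(2\alpha)}-1$. It follows by taking $Z$ to be the partition function, $c_1=Z/(2M)$ and $c_2=D$. The exponent $c_2$ is the same as theirs. App. D compares the prefactors and shows that the conditions $|\mathcal X|\ge2$ and $\varepsilon\le\frac12$, implicit in their statement, are necessary.

## 5. Conclusions and Future Work

Both properties of unadjusted $p$-NCG have elementary causes. Reversibility and vanishing bias come from the symmetry and the diagonal of Eq. (3), and slow mixing comes from rarely moving. For Ising spins, the pair distribution also controls the bias as the dimension grows (Dai Pra et al., 2012). It would be interesting to carry those estimates over to long sequences of word embeddings.

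## References

- P. Dai Pra, B. Scoppola, and E. Scoppola. 2012. Sampling from a Gibbs measure with pair interaction by means of PCA. arXiv:1201.5756.
- L. Du, A. Amini, L. Torroba Hennigen, X. V. Yu, J. Eisner, H. Lee, and R. Cotterell. 2023. Principled gradient-based Markov chain Monte Carlo for text generation. arXiv:2312.17710.
- A. Gissler, S. Saremi, and F. Bach. 2026. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587.
- A. Iovanella, B. Scoppola, and E. Scoppola. 2007. Some spin glass ideas applied to the clique problem. *Journal of Statistical Physics*, 126:895–915.
- D. A. Levin and Y. Peres. 2017. *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society.
- G. Li and R. Zhang. 2026. Accelerating discrete Langevin samplers via continuous intermediates. arXiv:2612.09123.
- B. Rhodes and M. U. Gutmann. 2022. Enhanced gradient-based MCMC in discrete spaces. *Transactions on Machine Learning Research*.
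- J. M. Varah. 1975. A lower bound for the smallest singular value of a matrix. *Linear Algebra and its Applications*, 11:3–5.
- G. Zanella. 2020. Informed proposals for local MCMC in discrete spaces. *Journal of the American Statistical Association*, 115(530):852–865.
- R. Zhang, X. Liu, and Q. Liu. 2022. A Langevin-like sampler for discrete distributions. In *Proceedings of the 39th International Conference on Machine Learning*, pages 26375–26396.

## A. Related Works

**Gradient-based Discrete Sampling.** Zanella (2020) proved reversibility and vanishing bias for locally balanced proposals. Zhang et al. (2022) obtained Theorem 4.2 for $p=2$, with a rate, and Du et al. (2023) adapted these arguments to general $p$. Li and Zhang (2026) prove an analogue for a sampler with an extra gradient step, again by expanding and rewriting the exponent of the proposal. Gissler et al. (2026) study small step sizes on the hypercube through continuous-time dynamics, and bound the bias for modified scores under a weak-dependence condition.

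**Probabilistic Cellular Automata.** The closest precedent for App. B is Dai Pra et al. (2012), who build on Iovanella et al. (2007). They lift an Ising Hamiltonian to pairs of configurations, define a parallel dynamics as the resulting conditional, and note that it is reversible for the marginal. When $\mathcal X=\{\pm1\}^d$ and $b=0$, Eq. (3) is their pair measure with inertia parameter $2^{p-2}/\alpha$, and Theorem 4.2 is immediate from their formulas. The lifting idea belongs to that line of work. What we add is its identification with Eq. (1), in the full generality of the theorem.

**Diagonal Dominance.** Eq. (7) below is the classical estimate for diagonally dominant matrices (see, e.g., Varah, 1975), which also underlies Geršgorin's theorem. Bounding the probability of leaving a state is the starting point of Du et al. (2023) as well, and our last step with logarithms is the one in Levin and Peres (2017, Theorem 12.5). The saving comes from applying the estimate directly to a difference of distributions, so that the spectrum never enters.

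## B. Proof of Theorem 4.2

*Proof.* Let $\mu_\alpha$ be the distribution in Eq. (3), and let $\pi_\alpha(x)=\sum_y\mu_\alpha(x,y)>0$ be its marginal.

*Reversibility.* Since $-\frac12\nabla U(x)=Ax+\frac12b$, the exponents in Eqs. (1) and (3) differ by a function of $x$ alone. Hence $q_\alpha(y\mid x)$ is the conditional probability of $y$ given $x$ under $\mu_\alpha$:

$$
\pi_\alpha(x)\,q_\alpha(y\mid x)=\mu_\alpha(x,y).
\tag{6}
$$

The right side is symmetric in $x$ and $y$, so $\pi_\alpha$ satisfies Eq. (2).

*Uniqueness.* If a distribution $\nu$ also satisfies Eq. (2), dividing its equation by that of $\pi_\alpha$ shows that $\nu/\pi_\alpha$ is constant. Thus $\nu=\pi_\alpha$.

*Convergence.* For $y=x$, the exponential in Eq. (3) equals $\exp(x^\top Ax+b^\top x)$ for every $\alpha$. For $y\neq x$, it tends to $0$ as $\alpha\to0$. Since $\mathcal X$ is finite, $\mu_\alpha(x,y)\to\pi(x)\mathbf 1\{x=y\}$. Summing over $y$ gives $\pi_\alpha(x)\to\pi(x)$ for each $x$, which on a finite set is weak convergence. ∎

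## C. Proof of Theorem 4.3

*Proof.* Put $\delta=Me^{-D/(2\alpha)}$. We may assume $\delta<\frac12$, since otherwise the right side of Eq. (5) is at most $0$.

The denominator in Eq. (1) is at least $w_\alpha(x,x)=1$, so $1-q_\alpha(x\mid x)\le\sum_{y\ne x}w_\alpha(x,y)\le\delta$. Writing $Q_{xy}=q_\alpha(y\mid x)$, each row of $Q-I$ therefore has $\ell_1$ norm at most $2\delta$. By the triangle inequality, every row vector $v$ satisfies

$$
\|vQ\|_1\;\ge\;\|v\|_1-\|v(Q-I)\|_1\;\ge\;(1-2\delta)\|v\|_1 .
\tag{7}
$$

Take any two states $x\ne y$ and let $t=t_{\rm mix}(\varepsilon)$. Then

$$
\begin{aligned}
2\varepsilon&\ge d_{\rm TV}(P_x^t,P_y^t) &&\text{(both are within $\varepsilon$ of stationarity)}\\
&=\tfrac12\big\|(P_x^0-P_y^0)\,Q^t\big\|_1\\
&\ge(1-2\delta)^t &&\text{(Eq. (7), applied $t$ times).}
\end{aligned}
$$

Taking logarithms and using $\log s\le s-1$,

$$
\log\frac1{2\varepsilon}\;\le\; t\log\frac1{1-2\delta}\;\le\; t\,\frac{2\delta}{1-2\delta}.
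$$

Hence $t\ge\big(\frac1{2\delta}-1\big)\log\frac1{2\varepsilon}$, which is Eq. (5). ∎

## D. On the Constants in the Mixing Bound

This appendix is not used in the proofs. It compares Theorem 4.3 with the original statement and with the constants in its proof.

**The Prefactor.** Du et al. (2023, App. E) shift $U$ so that $U\le0$ on $\mathcal X$, and set $Z=\sum_xe^{-U(x)}$. Let $\lambda$ be the least eigenvalue of $A$ and let $d_2=\min_{x\ne y}\|y-x\|_2^2$. Their proof gives the prefactor $e^{\lambda d_2/2}/(2Z)$ in place of our $1/(2M)$.

If $\lambda\ge0$, ours is at least as large. Indeed, for $y\ne x$,

$$
-\tfrac12\nabla U(x)^\top(y-x)=\tfrac12U(x)-\tfrac12U(y)-\tfrac12(y-x)^\top A(y-x)\le-U(y)-\tfrac12\lambda d_2,
$$

so $M\le Ze^{-\lambda d_2/2}$.

If $\lambda<0$, their step $\lambda\|y-x\|_2^2\ge\lambda d_2$ has the wrong direction, and the resulting prefactor can be invalid, as the next example shows. Their theorem only asserts that suitable constants exist, so it remains true by Theorem 4.3.

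**Example D.1.** Take $p=1$, $\alpha=\frac1{10}$, and

$$
\mathcal X=\{(1,1),\,(-1,-1),\,(2,-2)\},\qquad U(x)=4\|x\|_2^2-6x_1+6x_2-8 .
$$

Here $U=0$ on $\mathcal X$, $Z=3$, $\lambda=-4$, $d_2=8$ and $D=4$. The original prefactor would give $t_{\rm mix}(\frac14)\ge(e^4/6-1)\log2>5$. However,

$$
w_\alpha=\begin{pmatrix}1&e^{-4}&1\\ e^{-4}&1&1\\ 1&1&1\end{pmatrix},
$$

so every step lands on the third state with probability at least $\frac13$. Two copies of the chain can thus be coupled to meet with probability at least $\frac13$ per step. Since $(2/3)^4<\frac14$, we get $t_{\rm mix}(\frac14)\le4$.

**The Implicit Conditions.** With a single state, $t_{\rm mix}=0$, so no bound that diverges as $\alpha\to0$ can hold.

To see that $\varepsilon\le\frac12$ is needed, take $\mathcal X=\{\pm1\}$, $U(x)=x^2$ and $p=2$. At $\alpha=1$ all weights equal $1$, and the chain mixes exactly in one step. Letting $\varepsilon\to0$ shows that any valid first factor $\frac{c_1}Ze^{c_2/(2\alpha)}-1$ is at most $0$ at $\alpha=1$, and hence negative for $\alpha>1$. For such $\alpha$ and $\varepsilon>\frac12$, the lower bound would be positive. But $\pi_\alpha$ is uniform by symmetry, so $t_{\rm mix}(\varepsilon)=0$.
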